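# A Short Derivation of the Exact Second-order Moments of Resubstitution and Leave-one-out for Univariate Heteroskedastic Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the moment formulas of Zollanvari, Braga-Neto and Dougherty for the actual, resubstitution and leave-one-out errors of linear discriminant analysis (LDA) between two univariate Gaussian classes. The classes may differ in both variance and sample size. The original result comprises seven theorems and 28 Gaussian vectors, whose covariance matrices are obtained case by case. Here one argument gives them all: the decision on a training point, with or without deletion, depends only on two uncorrelated scalars, the difference of the sample means and the residual of that point. The same identity reduces the 3-variate and 4-variate probabilities in the formulas to bivariate ones. As an application, the root-mean-square (RMS) error of both estimators is evaluated for identical classes.

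*Key words:* Linear Discriminant Analysis, Resubstitution, Leave-one-out, Residuals, Orthant Probabilities, RMS.

## 1 Introduction

A classifier designed from a small sample usually has to be assessed on that same sample. The resulting error estimate is useful only if one knows how far it tends to fall from the actual error. The RMS measures this distance. It is determined by the second moments of the two errors and by their cross-moment.

The exact theory for univariate Gaussian LDA goes back to John [2], who studied the distribution and mean of the actual error, and to Hills [3], who treated expected error rates under equal variances. Zollanvari, Braga-Neto and Dougherty found the sampling distributions of resubstitution and leave-one-out [4], and then their joint distributions with the actual error [5]. In [1], the work closest to this paper, they expressed all the moments needed for the RMS as Gaussian orthant probabilities, without assuming equal variances. Later work includes exact results for the bootstrap [6] and a study of the rule with one training point per class [7].

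The proof in [1] expands each moment into probabilities of one or two misclassifications and splits these by sign. That elementary reduction is retained here. The labor lies in the next stage, where each of 28 vectors is written as a linear image $AY$ of all the observations and its covariance $A\Sigma_YA^\top$ is computed. One case is set up for each theorem, and the products and the remaining cases are left to the reader.

This paper replaces that stage with the identity

$$Z=Dq+\xi b .$$

Here $Z$ is the pair of factors that determines the decision on a training point, $D$ is the difference of the sample means, $\xi$ is the signed residual of the point, and $q,b\in\mathbb R^2$ are constant. Since $\xi$ and $D$ are uncorrelated, every covariance block involving $Z$ is a sum of at most two outer products and can be read off. No coefficient matrix is formed, and both classes and both estimators are handled together. I know of no shorter derivation, although I was unable to consult the monograph [8] for comparison.

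The ingredients are classical. One is the orthogonality of residuals and sample means. The other is the expression of a leave-one-out discriminant through full-sample quantities, a standard computational device [9, 10], [11, Section 12.1.C]. The contribution here is their use for the joint moments, together with the bivariate reduction that follows.

Section 2 fixes the model, and Section 3 relates the performance criteria to orthant probabilities. Sections 4, 5 and 6 state the results of [1] for the actual error, resubstitution and leave-one-out. Section 7 gives further consequences for the RMS. Appendix A proves the results of Sections 4–6, Appendix B matches them to the statements in [1] and corrects some misprints, and Appendices C and D serve only Section 7.

## 2 Linear Discriminant Analysis and Its Error Estimators

The training sample $S$ consists of $n=n_0+n_1$ independent observations, of which a fixed number $n_c\ge1$ come from $\Pi_c=N(\mu_c,\sigma_c^2)$, with $\sigma_c>0$, for $c=0,1$. Following [1], this is called the *univariate heteroskedastic Gaussian sampling model*. Let $\bar X_0,\bar X_1$ be the sample means, and put

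$$D=\bar X_1-\bar X_0,\qquad \bar X=\tfrac12(\bar X_0+\bar X_1).$$

In one dimension the pooled variance does not affect the sign of the discriminant. Thus LDA with estimated class centers $m_0,m_1$ assigns $y$ to class 1 if

$$W(y)=\Big(y-\frac{m_0+m_1}{2}\Big)(m_0-m_1)\le0, \tag{1}$$

and to class 0 otherwise. The designed classifier uses $m_c=\bar X_c$.

Let $\epsilon^c$ be the probability, given $S$, that this classifier mislabels an independent point from $\Pi_c$. With prior probabilities $\alpha_0,\alpha_1$, the *actual error* is $\epsilon=\alpha_0\epsilon^0+\alpha_1\epsilon^1$.

The *resubstitution* estimate $\hat\epsilon^r$ [12] is the fraction of training points that the designed classifier mislabels. The *leave-one-out* estimate $\hat\epsilon^l$ [9] is the fraction mislabeled when each point is first removed from its own class mean. It requires $n_0,n_1\ge2$.

The following notation is used throughout:

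$$\hat\alpha_c=\frac{n_c}{n},\quad \mu=\mu_0-\mu_1,\quad s_c=(-1)^c,\quad v_c=\frac{\sigma_c^2}{n_c},\quad v=v_0+v_1,\quad \delta_c=v_c-v_{1-c},$$

$$q=\begin{pmatrix}-1/2\\1\end{pmatrix},\qquad G=qq^\top=\begin{pmatrix}1/4&-1/2\\-1/2&1\end{pmatrix}.$$

## 3 Performance Criteria for Error Estimation

An estimator $\hat\epsilon$ is judged by

$$\mathrm{Bias}=E[\hat\epsilon]-E[\epsilon],\qquad \mathrm{RMS}^2=E[\epsilon^2]-2E[\epsilon\hat\epsilon]+E[\hat\epsilon^2],$$

and by the deviation variance $\mathrm{RMS}^2-\mathrm{Bias}^2$. The five moments involved depend on at most two classification decisions at a time.

When rule (1) is applied to a point $Y$ of class $c$, define its *decision vector* by

$$Z=\begin{pmatrix}U\\V\end{pmatrix}=\begin{pmatrix}s_c\big(Y-\frac{m_0+m_1}{2}\big)\\ m_1-m_0\end{pmatrix}. \tag{2}$$

Three kinds occur:

- $T_c,T_c'$ come from the designed classifier at two test points from $\Pi_c$. The four test points are independent of one another and of $S$.
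- $R_c,R_c'$ come from the designed classifier at the first two training points of class $c$.
- $L_c,L_c'$ come from the same two training points, each classified after its own deletion.

In every case $m_{1-c}=\bar X_{1-c}$ has a density and is independent of $(Y,m_c)$, so $U$ and $V$ are nonzero almost surely. Since $UV=-s_cW(Y)$, the indicator of an error is almost surely

$$J(Z)=I_{\{UV>0\}}=I_{\{Z<0\}}+I_{\{Z\ge0\}},$$

where vector inequalities are coordinatewise.

For a random vector $A$ of any length, put $Q(A)=P(A<0)+P(A\ge0)$. Several arguments of $Q$ are stacked into one vector. Taking the expectation of one indicator, and of a product of two, gives

$$E[J(Z)]=Q(Z),\qquad E[J(Z)J(Z')]=H(Z,Z'):=Q(Z,Z')+Q(Z,-Z'). \tag{3}$$

If neither decision involves deletion, then $V=V'=D$. The second term vanishes and the first has a repeated coordinate, leaving the 3-variate expression

$$H(Z,Z')=Q(U,D,U'). \tag{4}$$

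## 4 Actual Classification Error

The first statement contains Theorems 1 and 2 of [1]. Here and below, $c$ and $d$ range over $\{0,1\}$.

**Theorem 1.** *In the model of Section 2,*

$$E[\epsilon]=\sum_c\alpha_cQ(T_c),\qquad E[\epsilon^2]=\sum_c\alpha_c^2H(T_c,T_c')+2\alpha_0\alpha_1H(T_0,T_1'),$$

*with $H$ given by (4). The decision vectors are jointly Gaussian, each with mean $(\mu/2,-\mu)^\top$, and*

$$\mathrm{Var}(T_c)=\mathrm{Var}(T_c')=\begin{pmatrix}\sigma_c^2+v/4&\delta_c/2\\ \delta_c/2&v\end{pmatrix},\qquad \mathrm{Cov}(T_c,T_d')=\begin{pmatrix}s_cs_dv/4&\delta_c/2\\ \delta_d/2&v\end{pmatrix}.$$

The proof is given in Appendix A.

## 5 Resubstitution Error Estimator

The next statement contains Theorems 3, 4 and 5 of [1]. When $n_c=1$, the term involving $R_c'$ has weight zero and is omitted.

**Theorem 2.** *In the model of Section 2,*

$$\begin{aligned}
E[\hat\epsilon^r]&=\sum_c\hat\alpha_cQ(R_c),\\
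E[(\hat\epsilon^r)^2]&=\sum_c\frac{\hat\alpha_c^2}{n_c}\Big[Q(R_c)+(n_c-1)H(R_c,R_c')\Big]+2\hat\alpha_0\hat\alpha_1H(R_0,R_1),\\
E[\epsilon\hat\epsilon^r]&=\sum_{c,d}\alpha_c\hat\alpha_dH(T_c,R_d),
\end{aligned}$$

*with $H$ given by (4). The decision vectors are jointly Gaussian, each with mean $(\mu/2,-\mu)^\top$, and*

$$\begin{aligned}
\mathrm{Var}(R_c)=\mathrm{Var}(R_c')&=vG+\mathrm{diag}(\sigma_c^2-v_c,0),&\mathrm{Cov}(R_0,R_1)&=vG,\\
\mathrm{Cov}(R_c,R_c')&=vG-\mathrm{diag}(v_c,0),&\mathrm{Cov}(T_c,R_d)&=\begin{pmatrix}-\delta_c/4&\delta_c/2\\-v/2&v\end{pmatrix}.
\end{aligned}$$

The proof is given in Appendix A.

## 6 Leave-one-out Error Estimator

The last statement contains Theorems 6 and 7 of [1] and the first-moment formula that precedes them.

**Theorem 3.** *In the model of Section 2, with $n_0,n_1\ge2$,*

$$\begin{aligned}
E[\hat\epsilon^l]&=\sum_c\hat\alpha_cQ(L_c),\\
E[(\hat\epsilon^l)^2]&=\sum_c\frac{\hat\alpha_c^2}{n_c}\Big[Q(L_c)+(n_c-1)H(L_c,L_c')\Big]+2\hat\alpha_0\hat\alpha_1H(L_0,L_1),\\
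E[\epsilon\hat\epsilon^l]&=\sum_{c,d}\alpha_c\hat\alpha_dH(T_c,L_d),
\end{aligned}$$

*with $H$ given by (3). The decision vectors are jointly Gaussian, each with mean $(\mu/2,-\mu)^\top$. With $h_c=1/(n_c-1)$ and $b_c=(1+h_c/2,\;h_c)^\top$,*

$$\begin{aligned}
\mathrm{Var}(L_c)=\mathrm{Var}(L_c')&=vG+(\sigma_c^2-v_c)b_cb_c^\top,&\mathrm{Cov}(L_0,L_1)&=vG,\\
\mathrm{Cov}(L_c,L_c')&=vG-v_cb_cb_c^\top,&\mathrm{Cov}(T_c,L_d)&=\begin{pmatrix}-\delta_c/4&\delta_c/2\\-v/2&v\end{pmatrix}.
\end{aligned}$$

The proof is given in Appendix A.

## 7 RMS from Bivariate Probabilities

As written, Theorem 3 calls for 4-variate probabilities. The next result removes them. Its special case $V=V'$ is the familiar reduction for two opposite trivariate orthants (cf. David [13]). The point is that a reduction remains available after deletion, when $V\ne V'$.

**Theorem 4.** *For any two decision vectors $Z=(U,V)^\top$ and $Z'=(U',V')^\top$ of the kinds listed in Section 3,*

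$$H(Z,Z')=Q(Z)+Q(Z')-1+\tfrac12\big[Q(U,U')+Q(V,V')-Q(U,V')-Q(V,U')\big].$$

*Hence the bias, deviation variance and RMS of both estimators require only bivariate Gaussian probabilities.*

The proof is given in Appendix C.

### 7.1 Application to identical classes

The sample-size recommendations in [1] rest on the RMS at Bayes error $1/2$, which is observed there numerically to be the worst case under equal variances. That observation is not proved here, but the RMS at this point can now be evaluated without numerical integration.

**Corollary 5.** *Let $\Pi_0=\Pi_1$, $\alpha_0=\alpha_1=1/2$ and $n_0=n_1=k\ge2$. Then*

$$\mathrm{RMS}[\hat\epsilon^r]^2=\frac1{8k}\Big(1+\frac2\pi\arcsin\frac1{2k-1}\Big),$$

*and, as $k\to\infty$,*

$$\mathrm{RMS}[\hat\epsilon^l]^2=\frac{\sqrt2-1}{2\pi\sqrt k}+\frac1{8k}+O(k^{-3/2}).$$

The proof is given in Appendix D.

For $k=20$ and $k=30$, the first formula gives RMS values $0.080$ and $0.065$, and the two leading terms of the second give $0.145$ and $0.127$. All four agree with the values reported in [1]. The RMS rates $k^{-1/2}$ and $k^{-1/4}$ also explain the gap in Table 1 of [1], where an RMS of $0.05$ takes 51 points per class for resubstitution and 793 for leave-one-out.

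## 8 Conclusion

In univariate LDA, the decision on a training point is governed by the difference of the sample means and one residual. Deleting the point changes only the coefficient of that residual. This yields the moment formulas of [1] in their full generality from a single calculation, and shows that bivariate probabilities suffice to evaluate them. The argument depends on the discriminant being a product of two scalars, so it does not settle the multivariate problem.

## Appendix

### A Proof of Theorems 1–3

*Moments.* Given $S$, the test points are independent and either estimator $\hat\epsilon$ is constant. Hence

$$E[\epsilon^c]=E[J(T_c)],\qquad E[\epsilon^c\epsilon^d]=E[J(T_c)J(T_d')],\qquad E[\epsilon^c\hat\epsilon]=E[J(T_c)\hat\epsilon].$$

Now $n\hat\epsilon$ is a sum of error indicators, $n_c$ of them from class $c$, and the points within a class are exchangeable. Its square has $n_c$ diagonal terms and $n_c(n_c-1)$ off-diagonal terms within class $c$, and $2n_0n_1$ terms across classes. Applying (3) gives all the moment formulas.

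The decision vectors are linear in independent Gaussian observations, so they are jointly Gaussian. It remains to find their means and covariances.

*Test points.* Here $T_c=(s_c(Y-\bar X),D)^\top$, with $Y$ independent of $S$ and of the other test points. Its mean is $(\mu/2,-\mu)^\top$. The matrices of Theorem 1 follow from

$$\mathrm{Var}(Y)=\sigma_c^2,\qquad \mathrm{Var}(\bar X)=v/4,\qquad \mathrm{Var}(D)=v,\qquad \mathrm{Cov}(-s_c\bar X,D)=\delta_c/2 .$$

*Training points.* Let $Y$ be a training point of class $c$, with signed residual $\xi=s_c(Y-\bar X_c)$. Since $s_c(\bar X_c-\bar X)=-D/2$, its resubstitution vector is $(\xi-D/2,\,D)^\top$. Deleting $Y$ moves $m_c$ by $-h_c(Y-\bar X_c)$, which by (2) adds $h_c\xi/2$ to $U$ and $h_c\xi$ to $V$. For both estimators, therefore,

$$Z=Dq+\xi b,\qquad b=\begin{pmatrix}1+h/2\\h\end{pmatrix},\qquad h=\begin{cases}0&\text{for resubstitution},\\ h_c&\text{for leave-one-out}.\end{cases} \tag{5}$$

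In particular, $E[Z]=-\mu q=(\mu/2,-\mu)^\top$.

Because $\mathrm{Cov}(Y,\bar X_c)=v_c=\mathrm{Var}(\bar X_c)$, the residual $\xi$ is uncorrelated with $\bar X_c$. It is also independent of the other class and of the test points, so it is uncorrelated with $D$, $T_0$ and $T_1$. If $Z'=Dq+\xi'b'$ belongs to a training point $Y'$, then (5) gives

$$\mathrm{Cov}(Z,Z')=vG+\mathrm{Cov}(\xi,\xi')\,bb'^\top,\qquad \mathrm{Cov}(T_d,Z)=\mathrm{Cov}(T_d,D)\,q^\top=\begin{pmatrix}\delta_d/2\\v\end{pmatrix}q^\top. \tag{6}$$

Across classes, $\mathrm{Cov}(\xi,\xi')=0$. Within class $c$, it equals $\mathrm{Cov}(Y-\bar X_c,Y')$, which is $\sigma_c^2-v_c$ for the same point and $-v_c$ for distinct points. With these three values, (6) gives every matrix in Theorems 2 and 3. ∎

### B Correspondence with the statements in [1]

Write $[Z,Z']=(U,D,U')^\top$ for the vector in (4). The table lists the vectors of [1], up to equality in distribution, in the order of their superscripts. The signs $+$ and $-$ in $\pm$ correspond to the subscripts 0 and 1 used there. Negating a whole vector does not change $Q$.

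| Theorem of [1] | Vectors $Z^{I},Z^{II},\dots$ |
|---|---|
| 1 | $T_0,\ -T_1$ |
| 2 | $[T_0,T_0'],\ [T_0,T_1'],\ [T_1,T_1']$ |
| 3 | $R_0,\ -R_1$ |
| 4 | $R_0,\ -R_1,\ [R_0,R_0'],\ [R_1,R_1'],\ [R_0,R_1]$ |
| 5 | $[T_0,R_0],\ [T_0,R_1],\ -[T_1,R_0],\ -[T_1,R_1]$ |
| 6 | $L_0,\ -L_1,\ (L_0,\pm L_0'),\ (L_1,\pm L_1'),\ (L_0,\pm L_1)$ |
| 7 | $(T_0,\pm L_0),\ (T_0,\pm L_1),\ (-T_1,\pm L_0),\ (-T_1,\pm L_1)$ |

Substituting $v_c=\sigma_c^2/n_c$ gives the printed entries directly, except in two blocks that are printed in another form.

First, $\mathrm{Var}(L_c)$ appears as $\mathrm{Var}(T_c)$ with $n_c$ replaced by $n_c-1$. The two agree because a deleted point is a test point for the remaining sample.

Second, with $h=h_c$,

$$G-b_cb_c^\top=(1+h)\begin{pmatrix}-(3+h)/4&-(1+h)/2\\-(1+h)/2&1-h\end{pmatrix},\qquad v_c(1+h)=\sigma_c^2h.$$

This gives the printed form

$$\mathrm{Cov}(L_c,L_c')=v_{1-c}G+\frac{\sigma_c^2}{(n_c-1)^2}\begin{pmatrix}(2-3n_c)/4&-n_c/2\\-n_c/2&n_c-2\end{pmatrix}.$$

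The text of [1] available to me needs the following corrections and clarifications, which are incorporated above.

1. In Theorem 4, the mean of the 3-variate vector $Z^{III}$ has a surplus fourth entry.
2. In Section 6, the replacement of $n_i$ by $n_i-1$ applies only to the class of the deleted point.
3. The last line of equation (30) has a surplus factor $1/n_1$. The coefficient is $2\hat\alpha_0\hat\alpha_1$, as in equation (17) of [1].
4. In Theorem 7, the left side of (32) is $E[\epsilon\hat\epsilon^l]$, and the $(1,3)$ entry of $\Sigma_{Z_0^{II}}$ should contain $\sigma_1^2/(4n_1)$ in place of $\sigma_1^2/(4n_0)$.

### C Proof of Theorem 4

If a decision is correct, so that $UV<0$, then $V$ has the sign of $D$. This is trivial when $V=D$. For leave-one-out, eliminating $\xi$ from (5) gives

$$(1+h)D=(1+h/2)V-hU,$$

and both $(1+h/2)V$ and $-hU$ have the sign of $V$. Therefore, almost surely,

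$$1-J(Z)=\tfrac12\,\mathrm{sgn}(D)\,(\mathrm{sgn}\,V-\mathrm{sgn}\,U),$$

since both sides equal 1 for a correct decision and 0 for an error. In a product of two such identities, $\mathrm{sgn}(D)^2=1$, so

$$(1-J(Z))(1-J(Z'))=\tfrac14(\mathrm{sgn}\,V-\mathrm{sgn}\,U)(\mathrm{sgn}\,V'-\mathrm{sgn}\,U'). \tag{7}$$

Take expectations, using (3) on the left and $E[\mathrm{sgn}A\;\mathrm{sgn}B]=2Q(A,B)-1$ on the right. ∎

### D Proof of Corollary 5

Rescale so that $\sigma_0=\sigma_1=1$, which makes $v_c=1/k$. All decision vectors have mean zero. Also $\epsilon^0+\epsilon^1=1$, so $\epsilon=1/2$. Thus $\mathrm{RMS}^2$ is the average of

$$C=E\big[(J(Z)-\tfrac12)(J(Z')-\tfrac12)\big]$$

over the $4k^2$ ordered pairs of training points. The $2k$ diagonal pairs have $C=1/4$ and contribute $1/(8k)$. Below, the upper sign refers to the $2k^2$ pairs across classes, and the lower sign to the $2k(k-1)$ pairs of distinct points within a class.

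Sheppard's formula [14] states that $E[\mathrm{sgn}A\;\mathrm{sgn}B]=\frac2\pi\arcsin\rho(A,B)$ for centered jointly Gaussian $A,B$ with positive variances and correlation $\rho(A,B)$.

For resubstitution, $J(Z)-\frac12=\frac12\,\mathrm{sgn}D\;\mathrm{sgn}U$, and Theorem 2 gives $\rho(U,U')=\pm1/(2k-1)$. Hence $C=\pm\frac1{2\pi}\arcsin\frac1{2k-1}$, and averaging proves the first formula.

For leave-one-out, Theorem 3 gives

$$\mathrm{Var}(U)=1+O(k^{-1}),\qquad \mathrm{Var}(V)=\tfrac2k+\tfrac1{k^2}+O(k^{-3}),\qquad \mathrm{Cov}(U,V)=O(k^{-2}).$$

So $\rho(U,V)=O(k^{-3/2})$ and $E[J(Z)]=\frac12+O(k^{-3/2})$. For distinct points, the same theorem gives

$$\mathrm{Cov}(Z,Z')=\begin{pmatrix}\pm\frac1{2k}+O(k^{-2})&-\frac1k+O(k^{-2})\\[2pt]-\frac1k+O(k^{-2})&\frac2k+O(k^{-3})\end{pmatrix}.$$

It follows that

$$\rho(U,U')=\pm\tfrac1{2k}+O(k^{-2}),\qquad \rho(V,V')=1-\tfrac1{2k}+O(k^{-2}),$$

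$$\rho(U,V')=\rho(V,U')=-\tfrac1{\sqrt{2k}}+O(k^{-3/2}).$$

Apply Sheppard's formula to (7), using $\arcsin x=x+O(x^3)$ and $\arcsin(1-x)=\frac\pi2-\sqrt{2x}+O(x^{3/2})$. This yields

$$C=\frac1{2\pi}\Big[\frac\pi2-\frac1{\sqrt k}+\frac2{\sqrt{2k}}\pm\frac1{2k}\Big]-\frac14+O(k^{-3/2})=\frac{\sqrt2-1}{2\pi\sqrt k}\pm\frac1{4\pi k}+O(k^{-3/2}).$$

The off-diagonal pairs have total weight $1-1/(2k)$, and their signed terms cancel up to $O(k^{-2})$. Adding the diagonal contribution proves the second formula. ∎

## References

[1] A. Zollanvari, U. Braga-Neto, and E. Dougherty, "Exact representation of the second-order moments for resubstitution and leave-one-out error estimation for linear discriminant analysis in the univariate heteroskedastic Gaussian model," *Pattern Recognition*, vol. 45, pp. 908–917, 2012.

[2] S. John, "Errors in discrimination," *Annals of Mathematical Statistics*, vol. 32, pp. 1125–1144, 1961.

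[3] M. Hills, "Allocation rules and their error rates," *Journal of the Royal Statistical Society, Series B*, vol. 28, pp. 1–31, 1966.

[4] A. Zollanvari, U. Braga-Neto, and E. Dougherty, "On the sampling distribution of resubstitution and leave-one-out error estimators for linear classifiers," *Pattern Recognition*, vol. 42, pp. 2705–2723, 2009.

[5] A. Zollanvari, U. Braga-Neto, and E. Dougherty, "Joint sampling distribution between actual and estimated classification errors for linear discriminant analysis," *IEEE Transactions on Information Theory*, vol. 56, pp. 784–804, 2010.

[6] T. Vu, C. Sima, U. Braga-Neto, and E. Dougherty, "Unbiased bootstrap error estimation for linear discriminant analysis," *EURASIP Journal on Bioinformatics and Systems Biology*, vol. 2014, article 15, 2014.

[7] K. Bleakley and A. Ramdas, "Extreme classification: beating chance with one training example from each class," arXiv:2609.20897, 2026.

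[8] U. Braga-Neto and E. Dougherty, *Error Estimation for Pattern Recognition*. Wiley-IEEE Press, 2015.

[9] P. Lachenbruch and M. Mickey, "Estimation of error rates in discriminant analysis," *Technometrics*, vol. 10, pp. 1–11, 1968.

[10] K. Fukunaga and D. Kessell, "Estimation of classification error," *IEEE Transactions on Computers*, vol. C-20, pp. 1521–1527, 1971.

[11] N. L. Hjort, "Notes on the theory of statistical symbol recognition," arXiv:2606.11726, 2026.

[12] C. Smith, "Some examples of discrimination," *Annals of Eugenics*, vol. 13, pp. 272–282, 1947.

[13] F. N. David, "A note on the evaluation of the multivariate normal integral," *Biometrika*, vol. 40, pp. 458–459, 1953.

[14] W. F. Sheppard, "On the application of the theory of error to cases of normal distribution and normal correlation," *Philosophical Transactions of the Royal Society A*, vol. 192, pp. 101–167, 1899.
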